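# Failure probabilities of estimated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retention level, or the strength of a structure, is often chosen so that an estimated failure probability equals a prescribed value $p$ far below $1/n$. We ask how often such a design actually fails. We consider two heavy-tailed risks with unknown, possibly different extreme value indices, an arbitrary exponent measure and an increasing homogeneous loss. The design is obtained from the estimator of Drees and de Haan, computed from a split sample. If the extreme value model is exact above a threshold and the loss is geometrically convex, an explicit enlargement of the blow-up factor keeps the failure probability at most $p$, in finite samples and for every dependence structure. Geometric convexity is also necessary for this guarantee. Deviations from the model cost an explicit factor. In higher dimensions, the guarantee holds for weighted sums if the indices differ by at most 1, and it fails for some more widely spread indices.

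**Keywords:** calibration; convex order; failure set; multivariate extremes; parameter uncertainty; prediction bound

## 1. Introduction

### 1.1. Motivation

An insurer with losses $X_1,X_2$ in two lines of business seeks a level $R$ which $\alpha_1X_1+\alpha_2X_2$ exceeds with a small probability $p$. More generally, let $X$ be a random vector in $[0,\infty)^d$ and consider the failure sets
$$D_R=\{x\mid h(x)>R\}.$$
Throughout, the loss $h:[0,\infty)^d\to[0,\infty)$ is known, continuous, non-decreasing, homogeneous of degree one and not identically zero.

Drees and de Haan [6] estimate the probability of such sets beyond the range of the data, and they name the choice of a sufficiently safe construction as an application. Once a level $\hat R$ has been chosen from the data, its failure probability
$$G:=P\{X\in D_R\}\big|_{R=\hat R}$$
is random. The probability that the design fails at the next event is $EG$. Can one make sure that $EG\le p$?

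Asymptotic normality does not settle this. If $k$ extremes are used to extrapolate by a factor $c$, then $\log G$ has fluctuations of order $k^{-1/2}\log c$. The theory in [6] requires this number to tend to 0, yet it is about 1 for $k=50$ and $c=1000$. At that size, designs which are too weak add more to $EG$ than designs which are too strong remove.

For a single Pareto variable the distribution of $G$ is known, so the effect can be corrected exactly. For two risks it depends on both indices, on the dependence structure and on the share of each risk in the loss. We show that, for a natural class of losses, the single Pareto variable is the worst case.

### 1.2. Extreme value approximations

Operations and inequalities for vectors are meant componentwise, and $t^\gamma=(t^{\gamma_1},\dots,t^{\gamma_d})$. We approximate the tail of $X$ by a measure $\nu$ on $[0,\infty)^d\setminus\{0\}$ with $0<\nu\{x_i>1\}<\infty$ for all $i$ and
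$$\nu(t^\gamma B)=t^{-1}\nu(B),\qquad t>0. \tag{1.1}$$
Here $\gamma_i>0$ are the extreme value indices, and $\nu$ is the exponent measure on the scale of the data. Both are unknown. The measure $\nu$ is the image of $t^{-2}dt\,\Phi(dw)$ under $(t,w)\mapsto t^\gamma w$, where the spectral measure $\Phi$ is a finite measure on $\{\max_i w_i=1\}$. It may have atoms and may charge the axes.

The statistician fixes a threshold $b\in(0,\infty)^d$. We call the model *exact* if the distribution of $X$ coincides with such a measure $\nu$ on $\{x\not\le b\}$. A design is *safe* if $EG\le p$ in every exact model.

### 1.3. Construction of designs

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X$. With Pareto fits to the margins, the estimator of [6] is
$$\hat p_n(D)=\frac1{nc}\sum_{j=1}^n 1\{c^{\hat\gamma}X^{(j)}\in D\},$$
where $c\ge1$ is the blow-up factor, denoted by $ke_n/n$ in that paper. Prescribing $\hat p_n(D_R)$ amounts to taking for $R$ an order statistic of the values $h(c^{\hat\gamma}X^{(j)})$.

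We split the sample into parts of sizes $n-N>k$ and $N\ge m$. From the first part we compute the Hill estimators $\hat\gamma_i$, each based on the $k+1$ largest values of the $i$th coordinate. Let $Y_{(m)}$ be the $m$th largest value of $h(c^{\hat\gamma}X^{(j)})$ in the second part, and put
$$\hat R:=\max\{Y_{(m)},\,h(c^{\hat\gamma}b)\}. \tag{1.2}$$
If, for some $i$, at most $k$ values in the first part exceed $b_i$, we put $\hat R:=\infty$ instead. These two safeguards prevent the use of the model below $b$. We call them *inactive* if $\hat R<\infty$ and $Y_{(m)}>h(c^{\hat\gamma}b)$.

For $p\le m/(N+1)$, the plug-in factor and the corrected factor are
$$c_0:=\frac{m}{(N+1)p},\qquad c_*:=\exp\big(k(c_0^{1/k}-1)\big). \tag{1.3}$$
If $\log c_0=o(k)$, then $\log(c_*/c_0)\sim(\log c_0)^2/(2k)$.

### 1.4. Alternative approaches

The blow-up method was analyzed by de Haan and Sinha [5] and in [6] for non-random failure sets. Coles and Tawn [3] estimate design parameters under parametric dependence models. These papers do not bound $EG$.

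Order statistics yield distribution-free prediction bounds (Wilks [17]), and our sample splitting is borrowed from conformal prediction [15]. Such bounds are informative only for $p\ge1/(n+1)$. Pasche, Lam and Engelke [14] reach smaller $p$ through confidence bounds for an extreme quantile of a univariate score. Applied to $h(X)$, univariate methods give no finite sample guarantee here, because $h(X)$ need not have an exact Pareto tail when the indices differ.

In one dimension, (1.2) is Weissman's quantile estimator [16], and (1.3) is the classical correction for exponential prediction limits (Lawless [12]). Gerrard and Tsanakas [8] study the criterion $EG=p$ in transformed location-scale families. Hall, Peng and Tajvidi [10] quantify the effect of extrapolation on the coverage of univariate prediction intervals. Gösgens, van Parys and Zwart [9] study rescaled Hill estimators as conservative estimators of one tail index.

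The closest work on several risks that we know of is by Fröhlich and Weng [7]. They observe that calibration of the individual risks need not survive aggregation, and they treat sums of normal risks. The contribution of the present paper is that the univariate correction remains sufficient under nonparametric extremal dependence with unequal indices. The inequality behind this, Lemma 3.3, is a nonlinear relative of the fact that comonotone sums are largest in convex order [13].

### 1.5. Outline

Section 2 contains the finite sample bound, the limit distribution of $G/p$, the converse, two restrictions which apply to other methods as well, and the extension to higher dimensions. The proofs are given in Section 3. Non-positive extreme value indices are not treated.

## 2. Main results

### 2.1. Analysis of the design error

For $\theta\in\mathbb R^d$ define
$$F(\theta):=\nu\{x\mid h(e^{\gamma\theta}x)>1\},\qquad \Lambda:=\log F,\qquad a:=(1/\gamma_1,\dots,1/\gamma_d).$$
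The function $F$ is non-decreasing, and (1.1) gives $F(\theta+t)=e^tF(\theta)$ for scalar $t$. We exclude the trivial case $F\equiv0$. Then $\Lambda$ is finite and 1-Lipschitz for the maximum norm. For smooth $\nu$, the partial derivatives of $F$ are the boundary integrals in Theorem 2.1 of [6].

Since $\nu(D_R)=F(-a\log R)$, the designs correspond to the points of the line $\mathbb Ra$. In the direction $a$, the function $\Lambda$ increases at a rate between $\min a_i$ and $\max a_i$. Hence we may define, for $\zeta\in\mathbb R^d$,
$$g(\zeta):=\Lambda(Ta),\qquad\text{where $T\in\mathbb R$ solves }\Lambda(Ta-\zeta)=0. \tag{2.1}$$
This function is continuous and non-decreasing, and
$$\min_i\zeta_i\le g(\zeta)\le\max_i\zeta_i. \tag{2.2}$$

Let $U$ have the $\mathrm{Beta}(m,N+1-m)$ distribution, and let $z$ be an average of $k$ standard exponential variables, all independent. Lemma 3.2 shows that, in an exact model with inactive safeguards,
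$$\log G=g(\zeta),\qquad \zeta_i=\log U-z_i\log c, \tag{2.3}$$
where each $z_i=\hat\gamma_i/\gamma_i$ is distributed like $z$. Thus $\log G$ is a nonlinear mean of identically distributed variables whose joint distribution is unknown.

By (2.2), the choice $c=c_*$ gives $EG\le dp$ in every exact model. The task is to remove the factor $d$. For equal indices one has $g(\zeta)=\Lambda(0)-\Lambda(-\zeta)$, and Jensen's inequality does this if $\Lambda$ is convex. For unequal indices $g$ need not be concave, because the shares of the risks change with $R$.

### 2.2. Conditions

**(M)** For some $\varepsilon\ge0$,
$$e^{-\varepsilon}\nu(B)\le P\{X\in B\}\le e^{\varepsilon}\nu(B)$$
for all sets $B$ which do not contain $b$ and are of the form $\{x_i>r\}$ or $\{x\mid h(\alpha x)>1\}$ with $\alpha\in(0,\infty)^d$.

**(Q)** The loss is *geometrically convex*, that is, $y\mapsto\log h(e^y)$ is convex on $\mathbb R^d$.

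We write $\delta:=2\varepsilon(1+\log c)$. Exact models satisfy (M) with $\varepsilon=\delta=0$.

Condition (M) also follows from a second order condition. Suppose that $\nu\{x>1\}>0$ and that $|tP\{X\in t^\gamma B\}-\nu(B)|\le A(t)$ for all increasing Borel sets $B\subset\{x\not\le1\}$, where $A(t)\downarrow0$. Take $b=t^\gamma$. Each set in (M) lies between $\{x>s^\gamma\}$ and $\{x\not\le s^\gamma\}$ for some $s\ge t$, so that (M) holds with $\varepsilon=O(A(t))$.

Condition (Q) is met by weighted sums, maxima, $\ell_q$-norms and weighted geometric means. It is not met by the minimum.

### 2.3. Finite sample bounds

**Theorem 2.1.** *Let $d=2$ and assume* (M) *and* (Q)*. For every non-decreasing convex function $\psi\ge0$, the design* (1.2) *satisfies*
$$E\psi(\log G)\le E\psi(\delta+\log U-z\log c). \tag{2.4}$$
*In particular,*
$$EG\le e^{\delta}\,\frac m{N+1}\Big(1+\frac{\log c}k\Big)^{-k}. \tag{2.5}$$
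*For $c=c_*$ the right-hand side is $e^\delta p$, so the corrected design is safe. Both bounds are attained, with $\delta=0$, if $b=(1,1)$ and $X=Z^\gamma$ for a standard Pareto variable $Z$.*

For example, let $k=50$ and $c_0=1000$. The largest failure probability of the plug-in design over all exact models is about $1.55\,p$. Blowing up by $c_*\approx1650$ instead reduces it to $p$. The guarantee concerns the average over samples. Bounds on the probability that $G$ itself is large follow from (2.4) and Markov's inequality.

The split can be averaged out, or omitted at a small cost.

**Corollary 2.2.** *Assume the conditions of Theorem 2.1.*

(i) *The geometric mean of the designs* (1.2) *over any fixed collection of splits of the given sizes satisfies* (2.5).

(ii) *Suppose that $\hat\gamma$ and $Y_{(m)}$ are both computed from the whole sample, and let $c=c_*$ with $N=n$. Then, for all $\eta>0$,*
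$$EG\le(1+\eta)\Big(1+\frac1n\Big)e^\delta p+4(2n+1)^2\exp\Big(-\frac{m\eta^2}{4(1+\eta)}\Big).$$
*Hence $\limsup EG/p\le1$ as $n\to\infty$ if $\delta\to0$ and $\log(n/p)=o(m)$.*

### 2.4. Asymptotic approximation of the failure probability

We now allow any dimension and drop (Q). As in [6], the target failure set is an expanding copy of a fixed set.

**(S1)** The distribution of $X$ is fixed and $tP\{X\in t^\gamma\,\cdot\}\to\nu$ weakly outside neighborhoods of the origin. At sample size $n$ the loss is $h_n(x)=h(p_n^\gamma x)$, where $\nu\{h>1\}=1$. Condition (M) holds for $h_n$ and $b=t_n^\gamma$, with $t_n\ge1$ and $\delta\to0$.

**(S2)** We have $k,m\to\infty$, $t_nk/(n-N)\to0$, $t_nm/N\to0$, $k^{-1/2}\log c\to\sigma\in[0,\infty)$ and $\log(c/c_0)\to\tau\in\mathbb R$.

The plug-in design has $\tau=0$, and the corrected design has $\tau=\sigma^2/2$. Let $\Gamma$ be a centered Gaussian vector with unit variances whose correlations are the pairwise upper tail dependence coefficients $\chi_{ij}$ of $X$. The functions $F$ and $g$ refer to $h$.

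**Theorem 2.3.** *Under* (S1) *and* (S2)*, the design* (1.2) *satisfies*
$$G/p_n\longrightarrow\exp g(-\tau-\sigma\Gamma)$$
*in distribution, and the expectations converge. For equal indices the limit is $e^{-\tau}/F(\sigma\Gamma)$.*

In the regime $\sigma=0$ of [6], the corrected design therefore has $G/p_n\to1$ in probability and in mean, so the guarantee is asymptotically free. The case $\sigma>0$ yields the converse of Theorem 2.1.

**Theorem 2.4.** *Let $d=2$. The design* (1.2) *with $c=c_*$ is safe for all admissible $n,N,k,m,p$ and $b$ if and only if $h$ is geometrically convex. For $h=\min$, the supremum of $EG/p$ over these parameters and all exact models equals $2$.*

### 2.5. Necessity of a safety margin

The correction makes the typical value of $G$ smaller than $p$. When the extrapolation is long, every safe method must do so.

**Theorem 2.5.** *Consider a sequence of exact models in any dimension. Put*
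$$\kappa:=nP\{X\not\le b\},\qquad L:=\log(P\{X>b\}/p),$$
*and suppose that $L>0$, $L^2/\kappa\to\infty$ and $L/\kappa\to0$. Then every sequence of safe designs satisfies*
$$P\Big\{\log\frac pG\ge(1-\eta)\frac{L^2}{2\kappa}\Big\}\to1\qquad\text{for all }\eta\in(0,1).$$

For comparison, suppose in addition that $d=2$, that both margins exceed their thresholds with probability $q$, and that $P\{X>b\}/q$ is bounded away from 0. Choose $N=o(n)$ with $Nq\to\infty$, $m=\lfloor NP\{X>b\}/2\rfloor$ and $k=\lfloor(n-N)q-(nq)^{2/3}\rfloor$. The safeguards are then inactive with probability tending to 1, and $\log c_0=L+O(1)$. By (2.2) and (2.3), the corrected design has
$$\log\frac pG=\log\frac{c_*}{c_0}+O_P(1+k^{-1/2}L)=(1+o_P(1))\frac{L^2}{2k}.$$
Since $k\sim nq\ge\kappa/2$, this margin is asymptotically at most twice the lower bound.

One might hope for a design with $EG=p$ in all exact models, as in one dimension. The randomized rule which fails surely with probability $p$, and otherwise takes $R=\infty$, achieves this but is useless. Uniform integrability of $G/p$ excludes such rules. It holds for (1.2) under (S1) and (S2).

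**Theorem 2.6.** *Let $h(x)=x_1+x_2$ and $n^{-1/2}\log(1/p_n)\to\sigma\in(0,\infty)$. Under $P_{n,t}$, let $X$ equal $(Z^{\gamma_1},0)$ or $(0,Z^{\gamma_2})$ with probability $1/2$ each, where $Z$ is standard Pareto, $1/\gamma_1=1-tn^{-1/2}$ and $1/\gamma_2=1+tn^{-1/2}$. There is no sequence of designs such that, for each $t\in(-1,1)$, the ratios $G/p_n$ are uniformly integrable under $P_{n,t}$ and their expectations tend to $1$.*

### 2.6. Generalization to higher dimensions

**Theorem 2.7.** (i) *Let $d$ be arbitrary and $h(x)=\sum_i\alpha_ix_i$ with $\alpha_i>0$. If* (M) *holds and $\max\gamma_i-\min\gamma_i\le1$, then the design* (1.2) *satisfies* (2.5)*. This remains true if the $i$th Hill estimator and its safeguard use any $k_i\ge k$ in place of $k$.*

(ii) *For $d=3$, the corrected design is not always safe, either for $h(x)=x_1+x_2+x_3$ or for $h(x)=\max_ix_i$.*

Part (i) covers any number of risks with finite means, and the correction does not depend on their number. By part (ii), some restriction on the indices is needed. We do not know whether the constant 1 is the best possible.

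## 3. Proofs

We first show that (Q) makes $\Lambda$ convex. Lemma 3.2 then gives the precise form of (2.3), and Lemma 3.3 is the main inequality.

**Lemma 3.1.** *Under* (Q)*, the function $\Lambda$ is convex.*

*Proof.* The polar representation of $\nu$ gives
$$F(\theta)=\int e^{\lambda_w(\theta)}\,\Phi(dw),\qquad \lambda_w(\theta):=\inf\{s\in\mathbb R\mid h(e^{\gamma(\theta-s)}w)\le1\}. \tag{3.1}$$
By (Q), the function $(\theta,s)\mapsto h(e^{\gamma(\theta-s)}w)$ is convex if $w>0$, and by continuity it is convex for all $w$. Its sublevel set at 1 is the epigraph of $\lambda_w$. Thus $\lambda_w$ is convex, or identically $-\infty$ if $h(w)=0$. Hölder's inequality yields the assertion. ∎

**Lemma 3.2.** *Assume* (M) *and put $\varepsilon':=\varepsilon(1+2\log c)$. On an extended probability space there are variables $z_1,\dots,z_d$, each distributed like $z$, and a $\mathrm{Beta}(m,N+1-m)$ variable $U$ independent of them, such that, with $\zeta_i=\log U-z_i\log c$,*
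$$e^{-\varepsilon}G\le\nu(D_{\hat R})\le\exp g(\zeta+\varepsilon'). \tag{3.2}$$
*If the safeguards are inactive, then also $G\ge\exp(g(\zeta-\varepsilon')-\varepsilon)$.*

*Proof.* For any variable $Y$ with survival function $\bar H$, randomization at the atoms gives a uniform variable $V$ with $\bar H(Y)\le V\le\bar H(Y-)$.

Apply this transformation to the $i$th coordinates of the first subsample. Let $V_{(1)}<V_{(2)}<\dots$ be the resulting order statistics, and put
$$z_i:=\frac1k\sum_{j=1}^k\log\frac{V_{(k+1)}}{V_{(j)}}.$$
By Rényi's representation, $z_i$ is distributed like $z$. We have $\nu\{x_i>r\}=C_ir^{-1/\gamma_i}$ for a constant $C_i$. So, by (M), an observed value $r>b_i$ has a transform $V$ with $|\log V-\log(C_ir^{-1/\gamma_i})|\le\varepsilon$. Hence
$$|\hat\gamma_i/\gamma_i-z_i|\le2\varepsilon\qquad\text{if }\hat R<\infty. \tag{3.3}$$

Now condition on the first subsample and its randomization. If $\hat R=\infty$, then (3.2) is trivial and we draw $U$ independently. Otherwise, apply the transformation to the variables $h(c^{\hat\gamma}X^{(j)})$ of the second subsample, with conditional survival function $\bar H$. Let $U$ be the $m$th smallest transform. Its conditional distribution is the stated Beta distribution, which gives the independence. Moreover,
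$$\bar H(Y_{(m)})\le U\le\bar H(Y_{(m)}-). \tag{3.4}$$

The set $B=\{x\mid h(c^{\hat\gamma}x)>\hat R\}$ does not contain $b$ and has probability at most $U$. With $\hat T=-\log\hat R$, condition (M) therefore gives
$$\Lambda\big(\hat Ta+(\hat\gamma/\gamma)\log c\big)=\log\nu(B)\le\log U+\varepsilon .$$
By (3.3), it follows that $\Lambda(\hat Ta-\zeta-\varepsilon')\le0$. In view of (2.1), this means $\log\nu(D_{\hat R})=\Lambda(\hat Ta)\le g(\zeta+\varepsilon')$. Since $\hat R\ge h(b)$, condition (M) also applies to $D_{\hat R}$, and (3.2) follows.

If the safeguards are inactive, the second inequality in (3.4), condition (M) and the continuity of $F$ give $\nu(B)\ge e^{-\varepsilon}U$. The lower bound follows in the same way. ∎

**Lemma 3.3.** *Let $d=2$ and let $\Lambda$ be convex. If $\zeta_1$ and $\zeta_2$ are identically distributed, with arbitrary dependence, then $E\psi(g(\zeta))\le E\psi(\zeta_1)$ for every non-decreasing convex $\psi\ge0$.*

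*Proof.* Write $\Lambda(\theta)=\theta_1+f(\theta_2-\theta_1)$. The function $f$ is convex, and its derivative has a non-decreasing version $f'$ with values in $[0,1]$. Let $\theta(s)$ be the point of the line $\mathbb Ra$ at which $\Lambda$ equals $s$. Both of its coordinates increase strictly with $s$. Put
$$v(s):=\theta_2(s)-\theta_1(s),\qquad \pi_2(s):=f'(v(s)),\qquad\pi_1(s):=1-\pi_2(s).$$
We claim that, for every $\zeta\in\mathbb R^2$ and $g=g(\zeta)$,
$$\int_g^{\zeta_1}\pi_1(s)\,ds+\int_g^{\zeta_2}\pi_2(s)\,ds\ge0. \tag{3.5}$$

The construction is symmetric in the two coordinates, so we may assume $w:=\zeta_1-\zeta_2\ge0$. For $0\le t\le w$ define
$$s_+(t):=\Lambda\big(\theta(g)+(0,t)\big),\qquad s_-(t):=\Lambda\big(\theta(g)-(t,0)\big)=s_+(t)-t.$$
Then $s_\pm(0)=g$. The equation $\Lambda(\theta(g)-\zeta)=0$ gives $s_+(w)=\zeta_1$ and $s_-(w)=\zeta_2$. Both functions are monotone and Lipschitz. With $q(t):=f'(v(g)+t)$, we have $s_+'=q$ and $s_-'=q-1$ almost everywhere.

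Next we show that
$$v(s_\pm(t))\le v(g)+t. \tag{3.6}$$
Note that $\Lambda$ increases strictly if both coordinates do.

- If $s=s_+(t)>g$, then $\theta_1(s)>\theta_1(g)$. Since $\Lambda$ takes the same value at $\theta(s)$ and at $\theta(g)+(0,t)$, this forces $\theta_2(s)\le\theta_2(g)+t$.
- If $s=s_-(t)<g$, then $\theta_2(s)<\theta_2(g)$, which likewise forces $\theta_1(s)\ge\theta_1(g)-t$.

In both cases (3.6) follows, and it is trivial if $s_\pm(t)=g$.

By (3.6), $\pi_2(s_\pm(t))\le q(t)$. Two substitutions now give
$$\int_g^{\zeta_1}\pi_1\,ds=\int_0^w\pi_1(s_+)\,q\,dt\ \ge\ \int_0^w(1-q)\,q\,dt\ \ge\ \int_0^w\pi_2(s_-)(1-q)\,dt=\int_{\zeta_2}^g\pi_2\,ds,$$
which is (3.5).

After subtracting a constant, we may assume $\psi(-\infty)=0$. Let $\psi'$ be the right derivative and put $\phi_i(x):=\int_{-\infty}^x\psi'\pi_i\,ds$. Then $\phi_i\ge0$ and $\phi_1+\phi_2=\psi$. Since $\psi'$ is non-negative and non-decreasing, (3.5) implies
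$$\phi_1(\zeta_1)+\phi_2(\zeta_2)-\psi(g)=\sum_{i=1}^2\int_g^{\zeta_i}\psi'\pi_i\,ds\ge\psi'(g)\sum_{i=1}^2\int_g^{\zeta_i}\pi_i\,ds\ge0.$$
The functions $\phi_i$ do not depend on $\zeta$. Therefore $E\psi(g(\zeta))\le E\phi_1(\zeta_1)+E\phi_2(\zeta_1)=E\psi(\zeta_1)$. ∎

**Proof of Theorem 2.1.** Apply Lemma 3.3 to $\zeta+\varepsilon'$ and $\psi(\cdot+\varepsilon)$. Since $\varepsilon+\varepsilon'=\delta$, Lemmas 3.1 and 3.2 give (2.4). The choice $\psi=\exp$ yields (2.5), because $EU=m/(N+1)$ and $Ec^{-z}=(1+k^{-1}\log c)^{-k}$. For $c=c_*$ the latter expectation is $1/c_0$.

If $X=Z^\gamma$ and $b=(1,1)$, then the model is exact, the safeguards are almost surely inactive, and $z_1=z_2$. By Lemma 3.2 and (2.2), $G=Uc^{-z_1}$. ∎

**Proof of Corollary 2.2.** (i) By Lemma 3.1, $\nu(D_R)$ is a convex function of $\log R$. By (3.2) and Lemma 3.3, $e^\varepsilon E\nu(D_{\hat R})$ is at most the right-hand side of (2.5) for each split. The geometric mean is at least $h(b)$, so Jensen's inequality and (M) give the assertion.

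(ii) Let $\mathcal C$ be the class of sets $\{x\mid h(\alpha x)>1\}$. Points with $h(x)=0$ belong to none of them. By (Q), on the remaining points each ratio $h(\alpha x)/h(\alpha'x)$ is a monotone function of the angle of $x$. Given three points ordered by angle, $\mathcal C$ therefore cannot pick out both the middle point alone and the two outer points alone. By Sauer's lemma, it picks out at most $(2n+1)^2$ subsets of any $2n$ points.

Let $P_n$ be the empirical distribution. The relative deviation inequality of Vapnik and Chervonenkis, in the form given in [2], now states that
$$P\Big\{\sup_{B\in\mathcal C}\frac{P(B)-P_n(B)}{\sqrt{P(B)}}>t\Big\}\le4(2n+1)^2e^{-nt^2/4}.$$
Take $u=(1+\eta)m/n$ and $t=(u-m/n)/\sqrt u$. Outside this exceptional event, every $B\in\mathcal C$ containing fewer than $m$ observations has probability at most $u$.

This applies to the set $B$ in the proof of Lemma 3.2. Hence (3.2) holds outside the exceptional event with the constant $u$ in place of $U$. Lemma 3.3 gives the first term of the bound, and $G\le1$ gives the second. For the last assertion, let $n\to\infty$ and then $\eta\downarrow0$. ∎

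**Proof of Theorem 2.3.** The $z_i$ are the Hill estimators of exact standard Pareto margins whose pairwise tail copulas are those of $X$. If $k\to\infty$ and $k$ is of smaller order than the sample size, such estimators satisfy $k^{1/2}(z_i-1)_{i\le d}\to\Gamma$ in distribution; see [4], [1] and Section 2.4 of [6]. Moreover, $U/(p_nc_0)=U/EU\to1$ in probability. Thus
$$\zeta-\log p_n\longrightarrow-\tau-\sigma\Gamma. \tag{3.7}$$

We check that the safeguards are inactive with probability tending to 1. In the first subsample, the expected number of exceedances of $b_i$ is of order $(n-N)/t_n$, which is of larger order than $k$. Hence $P\{\hat R<\infty\}\to1$.

By (3.3), $\hat\theta:=(\hat\gamma/\gamma-1)\log c$ is stochastically bounded. Since $p_nc\asymp m/N$,
$$y_0:=h_n(c^{\hat\gamma}b)=h\big((p_nct_n)^\gamma e^{\gamma\hat\theta}\big)\to0$$
in probability. By (M), $\bar H(y_0)\ge e^{-\varepsilon}p_nc\,F(\hat\theta-a\log y_0)$, which is of larger order than $U$. By (3.4), $P\{Y_{(m)}>y_0\}\to1$.

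The function (2.1) belonging to $h_n$ is $\log p_n+g(\cdot-\log p_n)$. So Lemma 3.2, (3.7) and the continuity of $g$ give the convergence in distribution. Finally, $G\le e^\delta U\sum_ic^{-z_i}$ by (2.2), and
$$E(Uc^{-z}/p_n)^2\le2c_0^2\Big(1+\frac{2\log c}k\Big)^{-k}\le2\Big(\frac{c_0}c\Big)^2\exp\Big(\frac{2\log^2c}k\Big)=O(1).$$
Hence $G/p_n$ is uniformly integrable. ∎

The counterexamples below have the form $X=Z^\gamma W$, with $Z$ standard Pareto and $W$ an independent non-zero vector of zeros and ones. These models are exact for $b=1$, and $\Phi$ is the distribution of $W$. Conditions (S1) and (S2) hold with $t_n=1$, $N=\lfloor n/2\rfloor$, $k=m=\lfloor\sqrt n\rfloor$, $\log c_0=\sigma\sqrt k$ and $c=c_*$.

Replacing $h$ by $h(t^\gamma\cdot)$ multiplies $F$ by $t$, so we can always arrange $F(0)=1$. Any rescaling of the arguments of $h$, including that in $h_n$, can be absorbed into the units of $X$ and $b$ without changing $G$.

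**Proof of Theorem 2.4.** Sufficiency is contained in Theorem 2.1. For necessity, write $\log h(e^y)=y_1+\varphi(y_2-y_1)$ and suppose that the Lipschitz function $\varphi$ is not convex. Then, somewhere in an interval $[u_1,u_2]$, it lies strictly above its chord $l$. For small $C>0$, the function $\varphi(u)-l(u)+C(u-u_1)(u-u_2)$ attains its maximum over $[u_1,u_2]$ at an interior point.

After rescaling, we may assume that this point is 0 and that $\varphi(0)=0$. Thus $\varphi(u)\le C'u-Cu^2$ near 0, for some $C'$. For a standard normal variable $\xi$ and sufficiently small $r>0$, it follows that
$$\beta:=-E\varphi(r\xi)>0.$$

Let both indices equal a large number $K$. Let $W$ take the values $(1,1),(1,0),(0,1)$ with probabilities proportional to $\chi,1-\chi,1-\chi$. Then $\chi_{12}=\chi$ and
$$F(\theta)\propto\chi\,h(e^{K\theta})^{1/K}+(1-\chi)\big(h(1,0)^{1/K}e^{\theta_1}+h(0,1)^{1/K}e^{\theta_2}\big). \tag{3.8}$$
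Choose $\sigma=1$ and $2(1-\chi)=r^2/K^2$. Then $\Gamma=M+\theta$, where $\theta=(-1,1)\,r\xi/(2K)$ and $M$ is an independent centered normal variable with variance $(1+\chi)/2$.

We have $h(x)\ge\min x_i$, and $h(1,0)$ and $h(0,1)$ are at most 1. Therefore (3.8) gives
$$\log\frac{F(\theta)}{F(0)}\le\frac{\varphi(r\xi)-r\xi/2}K+\frac{2(1-\chi)}\chi e^{r|\xi|/K}.$$
By Theorem 2.3 and Jensen's inequality,
$$\lim_{n\to\infty}\frac{EG}{p_n}=e^{-(1-\chi)/4}\,E\frac{F(0)}{F(\theta)}\ge\exp\big(\beta/K-O(K^{-2})\big).$$
This exceeds 1 for large $K$, so the design is not safe for large $n$.

For $h=\min$, use the same model with any fixed $\chi\in(0,1)$. By (3.8), $F(\theta)\propto e^{\min\theta_i}$. Hence
$$\lim_{n\to\infty}\frac{EG}{p_n}=E\max_{i=1,2}e^{-\sigma\Gamma_i-\sigma^2/2}=2P\big\{\xi\le\sigma\sqrt{(1-\chi)/2}\big\},$$
which tends to 2 as $\sigma\to\infty$. The upper bound 2 follows from (2.2) and (3.2). ∎

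**Proof of Theorem 2.5.** Put $t(x):=\max_i(x_i/b_i)^{1/\gamma_i}$. Given $X\not\le b$, the variable $t(X)$ is standard Pareto and independent of $t(X)^{-\gamma}X$. Let $\lambda:=1-L/\kappa$ and $s:=L^2/\kappa$. Define $P'$ by the density $\lambda t(x)^{1-\lambda}$ with respect to $P$ on $\{x\not\le b\}$, and by the density 1 elsewhere. Then $P'$ is an exact model with indices $\gamma/\lambda$.

Under $P$, the log-likelihood ratio $\mathcal L=\log(dP^n/dP'^n)$ has expectation $\kappa(\lambda-1-\log\lambda)\sim s/2$ and variance $O(s)$. Thus $\mathcal L/s\to1/2$ in probability.

Let $y=(1-\eta)s/2$. Since $P(D_{h(b)})\ge P\{X>b\}>p$, there is $R>h(b)$ with $P(D_R)=pe^{-y}$. Define $t_R$ by $h(t_R^\gamma b)=R$. Then
$$\{x>t_R^\gamma b\}\subset D_R\subset\{t(x)>t_R\}.$$
The first inclusion gives $t_R\ge e^L$. The second then gives $P'(D_R)\ge\lambda e^{s}pe^{-y}$.

Safety under $P'$ implies $P'^n\{\hat R\le R\}\le\lambda^{-1}e^{y-s}$. Consequently,
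$$P^n\{\hat R\le R\}\le P^n\{\mathcal L>(2+\eta)s/4\}+\lambda^{-1}e^{(2+\eta)s/4+y-s}=o(1)+\lambda^{-1}e^{-\eta s/4}\to0.$$
On the event $\{\hat R>R\}$ we have $G\le pe^{-y}$, which proves the theorem. ∎

**Proof of Theorem 2.6.** We use the analyticity of expectations in a Gaussian limit experiment, a familiar source of impossibility results; compare Hirano and Porter [11].

Suppose that such designs exist, and put $Y_n:=1/(p_n\max(\hat R,1))$. Under $P_{n,t}$,
$$\frac G{p_n}=\frac12\sum_{\pm}Y_n^{1\pm t/\sqrt n}\,p_n^{\pm t/\sqrt n}. \tag{3.9}$$
In particular, $Y_n$ is tight under $P_{n,0}$.

The logarithms of the non-zero coordinates are exponentially distributed. A Taylor expansion therefore shows that the log-likelihood ratio of $P_{n,t}^n$ to $P_{n,0}^n$ is $t\Delta_n-t^2/2+o_P(1)$, where $\Delta_n$ is asymptotically standard normal. Pass to a subsequence along which $(Y_n,\Delta_n)$ converges weakly to $(Y,\Delta)$ under $P_{n,0}$.

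Le Cam's third lemma, (3.9) and uniform integrability give
$$E(Ye^{t\Delta})\cosh(\sigma t)=e^{t^2/2},\qquad -1<t<1.$$
The expectation is a Laplace transform which is finite on $(-1,1)$. It is thus analytic in the strip $|\operatorname{Re}t|<1$, and the identity extends to this strip. At $t=\mathrm i\pi/(2\sigma)$ the left-hand side vanishes and the right-hand side does not. ∎

**Proof of Theorem 2.7.** (i) In (3.1), $\lambda=\lambda_w(\theta)$ solves $\sum_j\alpha_jw_je^{\gamma_j(\theta_j-\lambda)}=1$. On the line $\mathbb Ra$, the product $\gamma_j\theta_j$ does not depend on $j$. At such points, implicit differentiation gives
$$\frac{\partial}{\partial\theta_i}e^{\lambda}=\frac{\gamma_i\alpha_iw_i}{\sum_j\gamma_j\alpha_jw_j\,e^{-(1+\gamma_j-\gamma_i)\lambda}}.$$
Since $1+\gamma_j-\gamma_i\ge0$, this is a non-decreasing function of $\lambda$.

Define $\theta(s)$ as in the proof of Lemma 3.3. We may differentiate (3.1) under the integral, because $0\le\partial_ie^\lambda\le e^\lambda$. It follows that the functions $I_i(s):=\partial_iF(\theta(s))$ are non-negative and non-decreasing, with $\sum_iI_i(s)=e^s$. Hence the functions $\phi_i(x):=\int_{-\infty}^xI_i(s)\,ds$ are convex, and their sum is $e^x$.

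With $g=g(\zeta)$, the convexity of $\Lambda$ gives
$$0=\Lambda(\theta(g)-\zeta)\ge g-e^{-g}\sum_iI_i(g)\zeta_i.$$
Therefore
$$\sum_i\phi_i(\zeta_i)-e^{g}\ge\sum_iI_i(g)(\zeta_i-g)\ge0.$$

Lemma 3.2 holds with $z_i$ distributed like an average of $k_i$ standard exponential variables. As $k_i\ge k$, Jensen's inequality shows that $z_i$ is smaller than $z$ in convex order. Since $U$ is independent of $z_i$, we conclude that
$$EG\le e^\varepsilon\sum_iE\phi_i(\varepsilon'+\log U-z\log c)=e^\delta\,EU\,Ec^{-z}.$$

(ii) Let $W$ be uniformly distributed on $\{(1,1,0),(1,0,1),(0,1,0),(0,0,1)\}$, so that $\chi_{12}=\chi_{13}=1/2$ and $\chi_{23}=0$. Let $\gamma=K(1/3,1,1)$. Only the direction of $a$ matters in (2.1), so we may take $a=(3,1,1)$ there.

First let $h(x)=\max(\eta^{\gamma_1}x_1,\eta^{\gamma_2}x_2,x_3)$ with $0<\eta<1$. For every $K$,
$$F(\theta)\propto\eta\max(e^{\theta_1},e^{\theta_2})+\max(\eta e^{\theta_1},e^{\theta_3})+\eta e^{\theta_2}+e^{\theta_3}.$$
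With the normalization $F(0)=1$, the function $\sigma^{-1}\Lambda(\sigma\theta)$ converges locally uniformly, as $\sigma\downarrow0$, to
$$\Lambda_0(\theta)=\frac{\eta\theta_1+3\eta\theta_2+4\theta_3+\eta|\theta_1-\theta_2|}{4+4\eta}.$$

The solution of (2.1) is continuous under such convergence, since the rate of increase in the direction $a$ is at least 1. Let $g_0$ belong to $\Lambda_0$. By (2.2), dominated convergence and the symmetry of $\Gamma$,
$$E\exp g(-\sigma^2/2-\sigma\Gamma)=1+\sigma Eg_0(\Gamma)+o(\sigma). \tag{3.10}$$
Let $T$ solve $\Lambda_0(Ta-\Gamma)=0$. Then $g_0(\Gamma)=\Lambda_0(Ta)-\Lambda_0(Ta-\Gamma)$, and the linear part of $\Lambda_0$ contributes a centered variable. Thus
$$Eg_0(\Gamma)=\frac\eta{4+4\eta}\,E\big(|2T|-|2T-\Gamma_1+\Gamma_2|\big).$$

As $\eta\downarrow0$, we have $T\to\Gamma_3$. The variables $2\Gamma_3$ and $2\Gamma_3-\Gamma_1+\Gamma_2$ have variances 4 and 3. So the last expectation tends to $(2-\sqrt3)\sqrt{2/\pi}>0$. Choosing first $\eta$ and then $\sigma$ small makes (3.10) larger than 1. By Theorem 2.3, the design for the maximum is not safe for large $n$.

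Finally, replace the maximum by the sum of the same three terms. This changes each $\lambda_w$ by at most $3K^{-1}\log3$. As $K\to\infty$, the limit of $EG/p_n$ for the sum therefore converges to that for the maximum, and it exceeds 1 for large $K$. ∎

## References

[1] Ahmed, H. and Einmahl, J.H.J. (2019). Improved estimation of the extreme value index using related variables. *Extremes* **22**, 553–569.

[2] Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* **47**, 207–217.

[3] Coles, S.G. and Tawn, J.A. (1994). Statistical methods for multivariate extremes: an application to structural design. *Appl. Statist.* **43**, 1–48.

[4] de Haan, L. and Resnick, S.I. (1993). Estimating the limit distribution of multivariate extremes. *Stochastic Models* **9**, 275–309.

[5] de Haan, L. and Sinha, A.K. (1999). Estimating the probability of a rare event. *Ann. Statist.* **27**, 732–759.

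[6] Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli* **21**, 957–1001.

[7] Fröhlich, A. and Weng, A. (2017). Parameter uncertainty for integrated risk capital calculations based on normally distributed subrisks. Preprint.

[8] Gerrard, R. and Tsanakas, A. (2011). Failure probability under parameter uncertainty. *Risk Analysis* **31**, 727–744.

[9] Gösgens, M., van Parys, B.P.G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

[10] Hall, P., Peng, L. and Tajvidi, N. (2002). Effect of extrapolation on coverage accuracy of prediction intervals computed from Pareto-type data. *Ann. Statist.* **30**, 875–895.

[11] Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

[12] Lawless, J.F. (1977). Prediction intervals for the two parameter exponential distribution. *Technometrics* **19**, 469–472.

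[13] Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16**, 671–677.

[14] Pasche, O.C., Lam, H. and Engelke, S. (2025). Extreme conformal prediction: reliable intervals for high-impact events. Preprint.

[15] Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

[16] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73**, 812–815.

[17] Wilks, S.S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* **12**, 91–96.
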